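# The Steady-State Loss of a Hierarchy of Twofold Resource Allocation Automata, and the Optimality of Huffman Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hierarchy of Twofold Resource Allocation Automata (H-TRAA) of Granmo and Oommen divides a resource among $n$ materials by placing an $N$-state automaton, the TRAA, at each internal node of a balanced binary tree. The automata never come to rest, so some of the attainable value is lost. We ask how much is lost, and whether another tree would lose less. We fix an instance with a nondegenerate optimum $x^*$, let all the automata learn simultaneously, and let $N\to\infty$. If every material is used at the optimum, the long-run loss is $(\theta+o(1))L/(2N)$, where $L$ is the mean leaf depth under $x^*$. The explicit constant $\theta$ depends only on the updating scheme, on the optimal marginal value $\lambda$, and on whether the materials are accessed at random or by a deterministic schedule of bounded lag. The curvature of the objective does not enter. Hence a Huffman tree for $x^*$ is an optimal hierarchy, and the least loss is governed by the entropy of $x^*$. For random access we also find the exact loss when some materials are unused, and Huffman trees remain optimal. Finally, for two materials, we prove that no $N$-state automata can guarantee a leading constant below $\min(\lambda,1-\lambda)/2$ on all nondegenerate instances with marginal value $\lambda$. The TRAA, with the appropriate updating scheme, attains this constant.

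**Index Terms**—Nonlinear knapsack problems, learning automata, hierarchical learning, steady-state error, Huffman trees, finite memory.

## 1 Introduction

### 1.1 Motivation

An automaton that is meant to follow a changing environment must keep moving, and so it makes small errors even when the environment stands still. The H-TRAA [8] consists of such automata. Each performs a random walk that decides how the resource reaching its node is divided between two subtrees. In [8] the tree is balanced, and it is remarked that the order of its leaves is immaterial. This suggests a question.

> *Suppose that the environment is fixed and that the automata have been running for a long time. How much value do their fluctuations cost, and which tree makes this cost smallest?*

The automata move at different speeds, share their feedback, and are coupled through the objective. Nevertheless, the answer is simple. When every material is used, each node costs an amount proportional to the share of the resource that passes through it. These shares add up to the expected length of a prefix code. The following examples refer to the limit of high resolution.

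**Example 1—Four Webpages.** Suppose that four pages should be polled with frequencies $\frac12,\frac14,\frac18,\frac18$. Every balanced hierarchy has mean depth $2$. The hierarchy with depths $1,2,3,3$ uses the same three automata, has mean depth $\frac74$, and loses one eighth less.

**Example 2—The Test Functions of [8].** For the exponential and linear test functions of [8], the optimal share of material $i$ is proportional to $1/i$. As the number of materials grows, the ratio of the loss of the best hierarchy to that of the balanced one tends to $\frac12$.

### 1.2 Formal Problem Formulation

The capacity is normalized to one. Material $i$ has an unknown, nonincreasing, Lipschitz function $p_i:[0,1]\to[0,1]$. When it holds the amount $x_i$ and is accessed, it returns a reward with probability $p_i(x_i)$ and a penalty otherwise. The aim is to maximize

$$F(x)=\sum_{i=1}^n\int_0^{x_i}p_i(u)\,du,\qquad x_i\ge 0,\quad \sum_i x_i=1 .$$

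Let $x^*$ be a maximizer. We call material $i$ *live* if $x_i^*>0$, and *idle* otherwise. There is a *level* $\lambda$ such that $p_i(x_i^*)=\lambda$ for live materials and $p_i(0)\le\lambda$ for idle ones.

**Regular instances.** An instance is *regular* if the following nondegeneracy conditions hold:

1. At least two materials are live, and each live $p_i$ has a strictly negative derivative at $x_i^*$.
2. Each idle material has $p_i(0)<\lambda$.

These conditions imply that $0<\lambda<1$.

**Loss and gap.** We define

$$\ell(x)=F(x^*)-F(x)=\sum_i\int_{x_i^*}^{x_i}(\lambda-p_i(u))\,du,\qquad G(x)=\sum_i(\lambda-p_i(x_i))(x_i-x_i^*). \tag{1}$$

In a regular instance, the $i$th term of either sum is positive unless $x_i=x_i^*$. In particular, $x^*$ is unique. Our object of study is the long-run average of the loss $\ell(x)$.

### 1.3 State of the Art

The H-TRAA succeeded the Learning Automata Knapsack Game [9]. Granmo and Oommen [8] prove that a single TRAA is asymptotically optimal. They also prove that the whole allocation is optimal once every automaton has found its local solution. Neither statement quantifies the error. Later automata for the problem use continuous states [21] or two time scales [22]. For hierarchical pursuit automata, which seek a single best action, the order of the leaves can be exploited to gain speed [18]. Fontaine, Mannor, and Perchet [5] obtain regret bounds for a tree of binary searches, with noisy gradient feedback and no bound on memory. We know of no earlier formula for the steady-state loss of the H-TRAA, or of any comparison of trees by this criterion.

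The closest analytical work concerns stochastic approximation with a constant step. Yaida [20] derives a stationary identity for stochastic gradient descent, and notes that in the quadratic approximation it gives a loss independent of the Hessian. Lemma 3 below is an identity of that kind. Limit laws are known for strongly convex or contractive recursions [3], [23], and exponential concentration is known for certain constrained ones [15]. The H-TRAA is not contractive. Its mean motion, which is akin to nested replicator dynamics [17], has suboptimal rest points, and its nodes can run on time scales that differ by powers of $N$. Moreover, a deterministic scheduler does not supply independent samples.

Leighton and Rivest [16] showed that the least mean squared error of an $N$-state estimator of a probability has order $1/N$; see [2] for a survey. We borrow their use of the Markov chain tree theorem to obtain a sharp constant for resource allocation. Huffman trees [11] are known to minimize some other accumulated errors, such as a model of rounding error in summation [19].

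### 1.4 Contributions of This Paper

All results concern a fixed regular instance and the leading order in $1/N$. The contributions are as follows:

1. We determine the loss of the H-TRAA on every binary tree, for three updating schemes. The result covers independent access and, when all materials are live, deterministic fair schedulers.
2. When all materials are live, we show that deterministic schedulers are the best fair schedulers and that independent access is the worst.
3. In the settings of item 1, with equal resolutions, we prove that the optimal hierarchies are exactly the optimal prefix codes for $x^*$. Such a tree can be computed from the state of the H-TRAA itself.
4. For two materials, we prove that the TRAA has the best worst-case constant among all $N$-state automata.

### 1.5 Paper Organization

Section 2 specifies the model and proves the loss formula. Section 3 optimizes the tree. Section 4 compares the updating schemes and proves the lower bound for arbitrary automata. Section 5 concludes.

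## 2 The Steady-State Loss of the H-TRAA

### 2.1 Overview of the Analysis

The gap $G$ splits exactly into one term per node. Where both subtrees deserve some resource, a second-moment balance evaluates this term. Where only one does, the automaton stays within a few states of its boundary, and we find its limiting law. Both computations need the allocation to stay near $x^*$ outside an event whose probability is smaller than every power of $1/N$. We establish this first.

### 2.2 Details of the Model

**The hierarchy.** Let $T$ be a binary tree whose leaves are the materials and whose internal nodes $v$ have two children, $v^+$ and $v^-$. We write $i\in v$ if leaf $i$ lies under $v$. The automaton at $v$ has a state $s_v\in\{1,\dots,N_v\}$. With $h_v=1/(N_v+1)$, it gives the fraction $q_v=s_vh_v$ of its resource to $v^+$ and the fraction $r_v=1-q_v$ to $v^-$. Let $m_v$ be the amount reaching $v$, so that $x_i=m_i$ at a leaf.

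We put $h=1/N$ and let $N\to\infty$ with $Nh_v\to w_v\in(0,\infty)$. *Equal resolutions* means $N_v=N$, and so $w_v=1$.

Abbreviate $p_i(x_i)$ to $p_i$. Define $P_i=p_i$ at the leaves, and at internal nodes

$$P_v=q_vP_{v^+}+r_vP_{v^-},\qquad \Delta_v=P_{v^+}-P_{v^-}.$$

Then $m_vP_v=\sum_{i\in v}x_ip_i$. All these quantities are Lipschitz functions of $q=(q_v)$ on the closed cube $Q=[0,1]^{n-1}$.

**The updating schemes.** Let $c_{vi}=r_v$ if $i\in v^+$, let $c_{vi}=-q_v$ if $i\in v^-$, and let $c_{vi}=0$ otherwise. When material $i$ is accessed, each automaton proposes a step $\xi_v$:

- After a reward, $\xi_v=\operatorname{sign}c_{vi}$ with probability $a|c_{vi}|$.
- After a penalty, $\xi_v=-\operatorname{sign}c_{vi}$ with probability $b|c_{vi}|$.
- In all other cases, $\xi_v=0$.

The step is added to $s_v$, unless it would leave $\{1,\dots,N_v\}$, in which case it is cancelled. The choice $(a,b)=(1,0)$ is the Reward-Inaction rule of [8]. We take $(0,1)$ and $(1,1)$ as the definitions of Inaction-Penalty and Reward-Penalty, which [8] describes in words.

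**The scheduler.** Let $y_i(t)$ be the probability that material $i$ is accessed at time $t$, given the history $\mathcal F_t$. Define the lag

$$d_i(t)=\sum_{\tau<t}(x_i(\tau)-y_i(\tau)).$$

The scheduler is *fair* if always $|d_i(t)|\le B$, for a constant $B$ independent of $N$. Two cases are of particular interest.

- The *independent* scheduler has $y=x$. It yields the Markov chain analyzed in [8].
- A *deterministic* scheduler has a unit vector $y(t)$ at every time.

Any deterministic rule that accesses only materials with $d_i\ge0$ is fair. Indeed, it keeps $d_i\ge-1$, and $\sum_i d_i=0$ then gives $d_i\le n-1$. An example is the Earliest Deadline First rule that chooses, among these materials, one with the least $(1-d_i)/x_i$; compare [1].

**Basic identities.** Put

$$\gamma(p)=ap-b(1-p),\qquad \sigma(p)=ap+b(1-p),\qquad \phi_{vi}=c_{vi}\gamma(p_i).$$

Writing $\partial_v$ for $\partial/\partial q_v$, direct computation gives

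$$E[\xi_v\mid\mathcal F_t]=\sum_iy_i\phi_{vi},\qquad E[\xi_v^2\mid\mathcal F_t]=\sum_iy_i|c_{vi}|\sigma(p_i), \tag{2}$$

$$\sum_ix_i\phi_{vi}=(a+b)m_vq_vr_v\Delta_v,\qquad \sum_ix_i|c_{vi}|=2m_vq_vr_v,\qquad \partial_vF=m_v\Delta_v. \tag{3}$$

**Long-run averages.** For a bounded process $R$, let $\langle R\rangle$ be the limit of $t^{-1}\sum_{\tau<t}E[R(\tau)]$ along a free ultrafilter. For each $N$, the ultrafilter and the initial state are arbitrary. Our conclusions therefore hold for both the upper and the lower limits of the time averages. We write $\Pr(A)=\langle 1_A\rangle$, and call $\mathcal L_N=\langle\ell(x)\rangle$ the *steady-state loss*.

Let $DR(t)=R(t+1)-R(t)$. Telescoping and summation by parts give, for bounded $R$,

$$\langle DR\rangle=0,\qquad |\langle(y_i-x_i)R\rangle|\le B\langle|DR|\rangle. \tag{4}$$

A quantity is *negligible* if it is $O(h^k)$ for every $k$, and an event is negligible if its probability is. The symbol $\epsilon_N$ denotes any negligible quantity. We write $R\approx R^*$ if the event $\{|R-R^*|>\delta\}$ is negligible for every $\delta>0$. Implied constants never depend on $N$.

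### 2.3 Analysis of the Loss

Let $m_v^*=\sum_{i\in v}x_i^*$ and $\mu_v=\max_{i\in v}p_i(x_i^*)$. Thus $\mu_v=\lambda$ if $m_v^*>0$, and $\mu_v<\lambda$ otherwise. An internal node is a *split* if both children contain live materials, and a *gate* if exactly one does. The rules are symmetric in the two children, so at a gate we let $v^+$ be the child with no live material. At splits and gates, put $q_v^*=m_{v^+}^*/m_v^*$ and $r_v^*=1-q_v^*$.

For $0\le\eta\le1$ and $0\le\mu<\lambda$, define

$$\theta_\eta=\frac{\sigma(\lambda)-\frac{\eta}{2}\gamma(\lambda)^2}{a+b},\qquad \rho(\mu)=\frac{a\mu+b(1-\lambda)}{a\lambda+b(1-\mu)},\qquad \psi(\mu)=\frac{(\lambda-\mu)\,\rho(\mu)}{(1-\rho(\mu))\ln\frac1{1-\rho(\mu)}},$$

with $\psi(\mu)=\lambda-\mu$ when $\rho(\mu)=0$. We have $0\le\rho<1$, and $\theta_\eta$ and $\psi$ are positive. For Reward-Inaction, $\theta_0=\lambda$ and $\psi(\mu)=\mu/\ln\frac{\lambda}{\lambda-\mu}$.

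**Theorem 1.** *Fix a regular instance, a tree, and an updating scheme.*

1. *With the independent scheduler,*
$$\lim_{N\to\infty}N\mathcal L_N=\frac{\theta_0}{2}\sum_{v\text{ split}}w_vm_v^*+\sum_{v\text{ gate}}w_vm_v^*\,\psi(\mu_{v^+}). \tag{5}$$
2. *If all materials are live, then with any deterministic fair scheduler,*
$$\lim_{N\to\infty}N\mathcal L_N=\frac{\theta_1}{2}\sum_{v\text{ internal}}w_vm_v^*. \tag{6}$$
3. *If all materials are live, then with any fair scheduler, every limit point of $N\mathcal L_N$ lies between the values (6) and (5).*

The proof rests on four lemmas. The first three hold for every fair scheduler.

#### 2.3.1 Localization

Let $\Psi=\sum_vq_vr_v(\partial_vF)^2$, and let $\mathcal Z=\{q\in Q:\Psi(q)=0\}$ be the set of rest points of the mean motion.

**Lemma 1.** *On $\mathcal Z$, both $F$ and the vector $p=(p_i)$ take finitely many values. For each closed $K\subset Q\setminus\mathcal Z$, the event $\{q\in K\}$ is negligible.*

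**Proof.** On $\mathcal Z$ we have $\Delta_v=0$ whenever both children of $v$ receive resource. Induction from the leaves shows that $p_i$ has a common value on the support $S$ of $x$. By concavity, $x$ maximizes $F$ among allocations supported in $S$, so $S$ determines $F(x)$. It also determines the common value, since a larger value would force every $x_i$, $i\in S$, to be strictly smaller. Off $S$ we have $p_i=p_i(0)$. This proves the first claim.

By compactness, it remains to find a negligible neighborhood of each $q^0\notin\mathcal Z$. Take a smooth function $g$ with $g(q^0)=1$ and support disjoint from $\mathcal Z$, and put $\tilde F=F+\varepsilon g$. Since $\Psi$ is bounded away from zero on the support of $g$, we can fix a small $\varepsilon>0$ and a constant $c>0$ such that $\tilde F(q^0)\notin F(\mathcal Z)$ and, for large $N$,

$$\sum_vh_vq_vr_v\,\partial_vF\,\partial_v\tilde F\ge ch\Psi\quad\text{on }Q. \tag{7}$$

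Choose a compact interval $J$, disjoint from $F(\mathcal Z)=\tilde F(\mathcal Z)$, with $\tilde F(q^0)$ in its interior. Then $\Psi$ is bounded away from zero on $\tilde F^{-1}(J)$.

Let $J_1\subset\operatorname{int}J_2$ be compact subintervals of $J$, and put $\Pi=\Pr(\tilde F\in J_2)$. Take a smooth $\chi\ge0$ that equals one on $J_1$ and is supported in $\operatorname{int}J_2$, and let $\Phi$ be its antiderivative. For large $N$, the increment $D\Phi(\tilde F)$ vanishes unless $\tilde F\in J_2$. Let $\iota_v$ indicate that a step at $v$ is cancelled. Since $\tilde F$ has a Lipschitz gradient, Taylor's formula, (2), and (4) give

$$0=\sum_{v,i}h_v\langle y_i\phi_{vi}\,\chi(\tilde F)\,\partial_v\tilde F\rangle+O(h)\sum_v\langle\chi(\tilde F)\iota_v\rangle+O(h^2)\Pi. \tag{8}$$

The factor multiplying $y_i$ inside the average is Lipschitz, and its increment vanishes unless $\tilde F\in J_2$. By (4), replacing $y_i$ by $x_i$ changes (8) by $O(h^2)\Pi$. After this replacement, (3) and (7) show that the first sum is at least $c'h\langle\chi(\tilde F)\rangle$, with $c'>0$.

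To bound the cancellations, let $g_\delta:[0,1]\to[0,1]$ be Lipschitz, equal to one on $[0,\delta]$, and zero beyond $2\delta$. For large $N$,

$$E[\iota_v\mid\mathcal F_t]\le h_v+g_\delta(q_v)\sum_{i\in v^+}y_i+g_\delta(r_v)\sum_{i\in v^-}y_i .$$

Replacing $y_i$ by $x_i$ once more yields $\langle\chi(\tilde F)\iota_v\rangle\le4\delta\langle\chi(\tilde F)\rangle+O_\delta(h)\Pi$. For a small fixed $\delta$, equation (8) therefore implies

$$\Pr(\tilde F\in J_1)\le\langle\chi(\tilde F)\rangle=O(h)\Pr(\tilde F\in J_2).$$

Fix a compact interval $J_0\subset\operatorname{int}J$ with $\tilde F(q^0)$ in its interior. Applying the last bound along $k+1$ nested intervals from $J_0$ to $J$ gives $\Pr(\tilde F\in J_0)=O(h^k)$, for every $k$. □

The next lemma excludes the suboptimal rest points, by showing that every subtree finds its best material however rarely it is visited. It uses an exponential drift argument in the manner of Hajek [10].

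**Lemma 2.** *We have $x\approx x^*$, and $P_v\approx\mu_v$ at every node. At every gate, $\langle s_v^2\rangle=O(1)$.*

**Proof.** Let $\mathcal P$ be the finite set of values of $p$ on $\mathcal Z$. Choose $\delta_0>0$ so that its points are more than $3\delta_0$ apart. Fix $\pi\in\mathcal P$, and let $U=\{q:\|p-\pi\|<\delta_0\}$. We write "$R\approx R^*$ on $U$" if $\{q\in U,\ |R-R^*|>\delta\}$ is negligible for each $\delta>0$.

By Lemma 1, $p\approx\pi$ on $U$. Entering or leaving $U$ is also negligible, since for large $N$ it requires $p$ to be at distance at least $\delta_0/2$ from $\mathcal P$. Put $\pi_v=\max_{i\in v}\pi_i$. We prove by induction from the leaves that

$$P_v\approx\pi_v\quad\text{on }U. \tag{9}$$

**Basis.** At a leaf, this is the relation $p\approx\pi$ on $U$.

**Induction step.** If $\pi_{v^+}=\pi_{v^-}$, there is nothing to prove. Otherwise, by symmetry, assume that $\Gamma=\pi_{v^-}-\pi_{v^+}>0$. We drop the index $v$ from $s$, $\xi$, and $c_{vi}$.

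Fix a small $\varepsilon\in(0,1)$. Let $f$ be a positive function of $s$, bounded by a power of $N$, with $e^{-\varepsilon}\le f(s+1)/f(s)\le e^{\varepsilon}$. Define

$$X_f=\Big\langle1_Uf(s)\sum_ix_i|c_i|\Big\rangle,\qquad Y_f=\Big\langle1_Uf(s)\sum_iy_i|c_i|\Big\rangle .$$

By (2), $\langle1_Uf(s)|\xi|\rangle\le Y_f$. The product $f(s)c_i$ depends on the state only through $s$, and $|D(f(s)c_i)|\le3\varepsilon f(s)|\xi|$ for large $N$. Hence (4) gives

$$|\langle(y_i-x_i)1_Uf(s)c_i\rangle|\le3B\varepsilon Y_f+\epsilon_N. \tag{10}$$

Since $c_i$ has a fixed sign, we may sum (10) to compare $X_f$ and $Y_f$. If $6nB\varepsilon\le1$, we obtain

$$Y_f\le2X_f+\epsilon_N. \tag{11}$$

Next consider $\langle1_Uf(s)\xi\rangle=\sum_i\langle1_Uf(s)y_ic_i\gamma(p_i)\rangle$. We replace $p_i$ by the constant $\pi_i$, then $y_i$ by $x_i$ using (10), and then $\pi_i$ by $p_i$ again. By (11), each replacement costs $O(\varepsilon)X_f+\epsilon_N$, with an implied constant depending only on $n$ and $B$. The induction hypothesis gives $\Delta_v\approx-\Gamma$ on $U$. Thus (3) yields

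$$\langle1_Uf(s)\xi\rangle\le\big(-\tfrac12\Gamma+O(\varepsilon)\big)X_f+\epsilon_N. \tag{12}$$

Let $\Phi(s)=\sum_{j\le s}f(j)$. Checking the upward, downward, and cancelled steps shows that

$$D\Phi(s)\le f(s)\xi+2\varepsilon f(s)|\xi|+f(1)1\{s=1,\ \xi=-1\}.$$

Also, $\langle1_UD\Phi(s)\rangle=\epsilon_N$, by (4) applied to $1_U\Phi(s)$. For sufficiently small $\varepsilon$, (11) and (12) therefore give

$$\tfrac14\Gamma X_f\le f(1)\Pr(q\in U,\ s=1,\ \xi=-1)+\epsilon_N. \tag{13}$$

The probability in (13) is at most $e^\varepsilon Y_{f_0}$, where $f_0(s)=e^{-\varepsilon s}$. By (3), $X_{f_0}\le2h_v\max_s se^{-\varepsilon s}=O(h)$. So, by (11), that probability is $O(h)$. Taking $f(s)=\min(e^{\varepsilon s},N^k)$ in (13), we conclude that for every $k\ge1$,

$$\big\langle1_U\min(e^{\varepsilon s},N^k)\,m_vq_vr_v\big\rangle=O(h). \tag{14}$$

On the state space, $m_vq_vr_v$ is at least a constant times $h^n$. If $q_v>\delta$ and $N$ is large, the minimum in (14) equals $N^k$. Hence $\Pr(q\in U,\ q_v>\delta)=O(h^{k+1-n})$ for every $k$. Thus $q_v\approx0$ on $U$, and (9) follows.

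**Conclusion.** At the root, (9) says that $\max_ip_i-\sum_ix_ip_i\approx0$ on $U$. The finitely many sets $U$ cover all but a negligible event, so this relation holds without restriction. By concavity,

$$0\le\ell(x)\le\sum_ip_i(x_i^*-x_i)\le\max_ip_i-\sum_ix_ip_i .$$

Since $x^*$ is the unique zero of $\ell$, we get $x\approx x^*$.

The vector $(p_i(x_i^*))$ belongs to $\mathcal P$, and the complement of its set $U$ is negligible. So (9) gives $P_v\approx\mu_v$. At a gate, (14) applies, with $m_vr_v\approx m_v^*>0$ and $q_v=sh_v$. Taking $k=1$, and noting that $\min(e^{\varepsilon s},N)$ is at least a constant times $s$, we get $\langle s^2\rangle=O(1)$. □

#### 2.3.2 The Contribution of a Single Node

Write $\|\cdot\|_*$ for $\|x-x^*\|$. Lemma 2 gives $\langle\|\cdot\|_*\rangle\to0$. At a split we have

$$q_v-q_v^*=O(\|\cdot\|_*),\qquad \Delta_v=O(\|\cdot\|_*). \tag{15}$$

Indeed, $m_v^*(q_v-q_v^*)=(m_v^*-m_v)q_v+m_{v^+}-m_{v^+}^*$. For either child $u$,

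$$m_u^*|P_u-\lambda|\le|m_u^*-m_u|+\sum_{i\in u}x_i|p_i-\lambda|=O(\|\cdot\|_*).$$

**Lemma 3.** *For each split $v$ there are numbers $\eta_v=\eta_v(N)\in[0,1]$ such that*

$$\langle m_vq_vr_v(q_v^*-q_v)\Delta_v\rangle=\theta_{\eta_v}h_vm_v^*q_v^*r_v^*+o(h).$$

*One may take $\eta_v=0$ for the independent scheduler, and $\eta_v=1$ for a deterministic one.*

**Proof.** We use a perturbed test function [14] that absorbs the lag. Drop the index $v$ from $\xi$, $c_{vi}$, and $\phi_{vi}$. Let $c_i^*$ be the value of $c_i$ at $q_v^*$, and let $\phi_i^*=c_i^*\gamma(p_i(x_i^*))$. Then $\phi_i-\phi_i^*=O(\|\cdot\|_*)$ and $\sum_ix_i^*\phi_i^*=0$. Put

$$u=q_v-q_v^*,\qquad z=u+h_v\sum_i\phi_i^*d_i,\qquad \zeta=\xi+\sum_i\phi_i^*(x_i-y_i).$$

Cancellations at $v$ are negligible, because $q_v\approx q_v^*\in(0,1)$. Apart from them, $Dz=h_v\zeta$. Thus $\langle Dz^2\rangle=0$ gives

$$-\langle z\zeta\rangle=\tfrac12h_v\langle\zeta^2\rangle+\epsilon_N. \tag{16}$$

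By (2),

$$E[\zeta\mid\mathcal F_t]=\sum_ix_i\phi_i+\sum_i(y_i-x_i)(\phi_i-\phi_i^*)=O(\|\cdot\|_*).$$

Since $z-u=O(h)$, replacing $z$ by $u$ in (16) costs $o(h)$. By (4) and (15),

$$|\langle(y_i-x_i)\,u\,(\phi_i-\phi_i^*)\rangle|=O(h)\langle\|\cdot\|_*+h\rangle=o(h).$$

Therefore, by (3),

$$-\langle z\zeta\rangle=(a+b)\langle m_vq_vr_v(q_v^*-q_v)\Delta_v\rangle+o(h). \tag{17}$$

Now let $W=\sum_iy_i\phi_i^*$. Both $\zeta-(\xi-W)$ and $E[\xi\mid\mathcal F_t]-W$ are $O(\|\cdot\|_*)$. Hence

$$E[\zeta^2\mid\mathcal F_t]=\sum_iy_i|c_i^*|\sigma(p_i(x_i^*))-W^2+O(\|\cdot\|_*).$$

Since $\langle y_i\rangle=\langle x_i\rangle\to x_i^*$, this gives

$$\langle\zeta^2\rangle=2\sigma(\lambda)m_v^*q_v^*r_v^*-\langle W^2\rangle+o(1). \tag{18}$$

For the independent scheduler, $W=O(\|\cdot\|_*)$, so $\langle W^2\rangle\to0$. In general, Jensen's inequality gives

$$0\le\langle W^2\rangle\le\sum_i\langle y_i\rangle(\phi_i^*)^2\ \longrightarrow\ \gamma(\lambda)^2m_v^*q_v^*r_v^* .$$

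The second inequality is an equality when $y$ is always a unit vector. Combining (16)–(18) proves the lemma. □

**Lemma 4.** *With the independent scheduler, $(\lambda-\mu_{v^+})\langle s_v\rangle\to\psi(\mu_{v^+})$ at every gate $v$.*

**Proof.** Apply (4) to the indicator of $\{s_v\le j\}$. The upward and downward flows between $j$ and $j+1$ must balance:

$$\begin{aligned}&\big\langle1\{s_v=j\}\,m_vq_vr_v\,[aP_{v^+}+b(1-P_{v^-})]\big\rangle\\&\qquad=\big\langle1\{s_v=j+1\}\,m_vq_vr_v\,[aP_{v^-}+b(1-P_{v^+})]\big\rangle .\end{aligned}$$

Divide by $h_v$, keep $j$ fixed, and use Lemma 2. With $\rho=\rho(\mu_{v^+})$, we obtain

$$(j+1)\Pr(s_v=j+1)=\rho\,j\Pr(s_v=j)+o(1).$$

Since $\langle s_v^2\rangle=O(1)$, the laws of $s_v$ are tight and uniformly integrable. Every limit law is proportional to $\rho^{j-1}/j$, $j\ge1$. This is the logarithmic series distribution. Its mean is $\rho/\big((1-\rho)\ln\frac1{1-\rho}\big)$, or $1$ if $\rho=0$. □

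#### 2.3.3 Summing over the Tree

**Proof of Theorem 1.** At every split or gate,

$$m_{v^+}^*P_{v^+}+m_{v^-}^*P_{v^-}-m_v^*P_v=m_v^*(q_v^*-q_v)\Delta_v .$$

At every other internal node the left side is zero. Summing over the tree, the left sides telescope to $\sum_ip_i(x_i^*-x_i)=G(x)$. Thus

$$G(x)=\sum_{v\text{ split or gate}}m_v^*(q_v^*-q_v)\Delta_v. \tag{19}$$

This is a tree version of the performance difference identity [12]. Define

$$A_{\rm s}=\sum_{v\text{ split}}\theta_{\eta_v}h_vm_v^*,\qquad A_{\rm g}=\sum_{v\text{ gate}}(\lambda-\mu_{v^+})\langle s_v\rangle h_vm_v^*.$$

Both are $O(h)$. By Lemma 2, the gate terms of (19) have total average $A_{\rm g}+o(h)$.

Regularity gives $\|\cdot\|_*^2=O(G(x))$ near $x^*$. By (15), $|(q_v^*-q_v)\Delta_v|=O(G(x))$ there, for every split $v$. Since $m_vq_vr_v\approx m_v^*q_v^*r_v^*>0$, Lemma 3 shows that, for each $\delta>0$,

$$\big|\langle(q_v^*-q_v)\Delta_v\rangle-\theta_{\eta_v}h_v\big|\le\delta\langle G\rangle+o(h).$$

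Substituting in (19), we get $|\langle G\rangle-A_{\rm s}-A_{\rm g}|\le n\delta\langle G\rangle+o(h)$. A small fixed $\delta$ shows that $\langle G\rangle=O(h)$. Letting $\delta\to0$ then gives

$$\langle G\rangle=A_{\rm s}+A_{\rm g}+o(h). \tag{20}$$

Each idle material lies under the child $v^+$ of exactly one gate. The idle terms of $G$ in (1) therefore sum to

$$\sum_{v\text{ gate}}m_vq_v(\lambda-P_{v^+}),$$

whose average is $A_{\rm g}+o(h)$ by Lemma 2. By (20), the live terms have total average $A_{\rm s}+o(h)$.

Finally, compare the two sums in (1) as $x\to x^*$. By regularity, a live term of $\ell$ is $\frac12+o(1)$ times the corresponding term of $G$. For an idle term the factor is $1+o(1)$. All terms are nonnegative and $x\approx x^*$, so

$$\mathcal L_N=\tfrac12A_{\rm s}+A_{\rm g}+o(h).$$

Part 1 follows from Lemmas 3 and 4. If all materials are live, there are no gates. Parts 2 and 3 then follow from Lemma 3 and the inequalities $\theta_1\le\theta_\eta\le\theta_0$. □

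**Remarks.**

1. The slopes $p_i'(x_i^*)$ do not appear in Theorem 1. A flatter objective allows larger fluctuations but charges less for them, and the two effects cancel.
2. No separation of time scales is imposed on the levels. The theorem concerns the steady state only, and says nothing about the time needed to reach it.

## 3 Design Results I: The Optimal Hierarchy

### 3.1 Problem Specification

Throughout this section the instance is regular, and one of the following holds:

- The scheduler is independent. We then put $\theta=\theta_0$.
- The scheduler is deterministic and fair, and all materials are live. We then put $\theta=\theta_1$.

Let $\Lambda(T)=\lim N\mathcal L_N$, and define

$$L(T)=\sum_ix_i^*\operatorname{depth}_T(i)=\sum_{v\text{ internal}}m_v^*,\qquad H(x^*)=-\sum_ix_i^*\log_2x_i^*.$$

Huffman's algorithm repeatedly merges the two lightest subtrees, and the resulting tree minimizes $L$ [11]. When all weights are positive, the minimum lies in $[H(x^*),H(x^*)+1)$ [4].

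### 3.2 Equal Resolutions

**Theorem 2.** *With equal resolutions, a tree minimizes $\Lambda$ if and only if it minimizes $L$. If all materials are live, then*

$$\Lambda(T)=\tfrac\theta2L(T),\qquad \tfrac\theta2H(x^*)\le\min_T\Lambda(T)<\tfrac\theta2\big(H(x^*)+1\big).$$

**Proof.** When all materials are live, everything follows from Theorem 1. Suppose that some are idle. Let $L_0$ be the Huffman length for the live materials alone. Let $x_{\min}$ be the least positive $x_i^*$, and let $\mu^\circ$ be the largest $p_i(0)$ among idle materials.

Deleting the idle materials from $T$ and contracting the gates leaves a tree whose internal nodes are the splits. Hence $\sum_{v\text{ split}}m_v^*\ge L_0$. Every gate has $m_v^*\ge x_{\min}$, and some gate has $\mu_{v^+}=\mu^\circ$. Therefore

$$L(T)\ge L_0+x_{\min},\qquad \Lambda(T)\ge\tfrac\theta2L_0+x_{\min}\psi(\mu^\circ).$$

Since $\theta$ and $\psi$ are positive, the two bounds have the same equality case: the splits have total weight $L_0$, and there is a single gate, of weight $x_{\min}$. This case occurs. Take a Huffman tree for the live materials, and attach a subtree containing all the idle ones as the sibling of a lightest live leaf. □

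The optimal tree depends on the unknown $x^*$, but the automata supply the information needed to build it.

**Corollary 1.** *Run the H-TRAA on any tree, with equal resolutions. The event that some Huffman tree for the current allocation $x$ fails to minimize $\Lambda$ is negligible.*

**Proof.** There are finitely many trees, and their mean depths are continuous in the weights. So, for some $\delta>0$, a tree that is optimal for weights within $\delta$ of $x^*$ is optimal for $x^*$. Apply Lemma 2 and Theorem 2. □

Thus one rebuilding, at a time drawn uniformly from a sufficiently long run, yields an optimal hierarchy with high probability.

### 3.3 Unequal Resolutions

We use a result of Glassey and Karp [7] (see also [13, Section 2.3.4.5]). For given positive leaf weights, a Huffman tree minimizes the sum of the $k$ smallest internal-node weights, simultaneously for all $k$.

**Theorem 3.** *Suppose that all materials are live, and that $n-1$ automata with parameters $w_1\ge\dots\ge w_{n-1}>0$ are given. Over all trees and all placements of the automata, $\Lambda$ is minimized by a Huffman tree for $x^*$ with the $k$th automaton at the $k$th merge.*

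**Proof.** Let $M_1\le\dots\le M_{n-1}$ be the internal-node weights of a tree. By Theorem 1 and the rearrangement inequality, its best placement has

$$\frac2\theta\Lambda=\sum_kw_kM_k=\sum_k(w_k-w_{k+1})(M_1+\dots+M_k),\qquad w_n=0.$$

A Huffman tree minimizes every partial sum, and its merges occur in nondecreasing order of weight. □

**Remarks.**

1. For a balanced tree with $n=2^D$ live materials and equal resolutions, $\Lambda=\theta D/2$ for every order of the leaves. The remark on ordering in [8] therefore extends to the leading-order loss.
2. It does not extend to idle materials. Pad three live materials with a worthless fourth, as in [8], and use Reward-Inaction with independent access. If the dummy is the sibling of material $j$, then (5) gives $\Lambda=\lambda(1+x_j^*/2)$. Deleting the dummy lowers this to $\lambda(1-x_j^*/2)$.
3. The test functions of [8] are $0.7e^{-ix}$ and $\max(0.7-ix,0)$. Both are regular, with $x_i^*=1/(iA_n)$ and $A_n=\sum_{j\le n}1/j$. Hence
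$$H(x^*)=\log_2A_n+\frac1{A_n}\sum_{i\le n}\frac{\log_2i}{i}=\big(\tfrac12+o(1)\big)\log_2n,$$
which proves the claim of Example 2. For $n=32{,}768$, the entropy is about $10.55$, while the balanced depth is $15$.

## 4 Design Results II: The Optimal Building Block

### 4.1 Comparing the Updating Schemes

Table 1 lists the constants of Theorem 1.

**TABLE 1.** The Loss Constant of Each Updating Scheme

| Scheme | Independent, $\theta_0$ | Deterministic, $\theta_1$ |
|---|---|---|
| Reward-Inaction | $\lambda$ | $\lambda-\lambda^2/2$ |
| Inaction-Penalty | $1-\lambda$ | $(1-\lambda^2)/2$ |
| Reward-Penalty | $1/2$ | $1/4+\lambda(1-\lambda)$ |

Suppose that all materials are live. Under either scheduler, Reward-Inaction is the most accurate of the three when $\lambda\le\frac12$, and Inaction-Penalty is when $\lambda\ge\frac12$. Since $\gamma(\lambda)^2\le\sigma(\lambda)$, deterministic scheduling reduces the leading-order loss by a factor of at most two.

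### 4.2 A Lower Bound for All Automata

We now ask whether a different $N$-state machine could do better for two materials. In a general $N$-state automaton, state $j$ specifies an allocation $(z_j,1-z_j)$ and an arbitrary probability of accessing material 1 rather than material 2. The next state is drawn from an arbitrary distribution that depends on $j$, the accessed material, and the response. The initial distribution is also arbitrary. The TRAA with the independent scheduler is such an automaton.

We use the Markov chain tree theorem [16] in the following form. An *arborescence* of a finite chain is an acyclic set of positive-probability transitions, with at most one leaving each state, that has the largest possible size. Its weight is the product of its transition probabilities. Draw an arborescence with probability proportional to its weight, and follow its edges from the initial state as far as possible. The endpoint then has the long-run average distribution of the chain. Irreducibility is not required.

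**Theorem 4.** *Let $0<\lambda<1$ and $\nu=\min(\lambda,1-\lambda)$.*

1. *On every regular two-material instance of level $\lambda$, the TRAA with independent access and the better of Reward-Inaction and Inaction-Penalty has $N\mathcal L_N\to\nu/2$.*
2. *For every $0<c<\nu/2$ and every sequence of $N$-state automata, even one designed with knowledge of $\lambda$, some regular two-material instance of level $\lambda$ has $\limsup N\mathcal L_N>c$.*

**Proof.** Part 1 is a case of Theorem 1. For part 2, we bound the Fisher information that the state can carry about the optimum, and then apply a truncated van Trees argument [6].

Fix $0<\kappa<\nu$, and put $\beta=\kappa/(\nu-\kappa)$. For $\omega\in(0,1)$, consider the instance

$$p_1(x)=\lambda-\kappa(x-\omega),\qquad p_2(x)=\lambda-\kappa(x-1+\omega).$$

It is regular, its optimum is $(\omega,1-\omega)$, and the allocation $(z,1-z)$ has loss $\kappa(z-\omega)^2$.

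Each transition probability is a fixed nonnegative combination of the four response probabilities in the current state. These are affine in $\omega$, have slope $\pm\kappa$, and are at least $\nu-\kappa$. A transition probability $t(\omega)$ is therefore either identically zero, or positive with

$$|(\ln t)'|\le\beta,\qquad -(\ln t)''=((\ln t)')^2\le\beta^2.$$

In particular, the set of arborescences does not depend on $\omega$.

Let $W_A(\omega)$ be the weight of arborescence $A$, and let $Z=\sum_AW_A$. Each $W_A$ has fewer than $N$ factors, so $|(\ln Z)'|\le N\beta$. The Fisher information of the random arborescence satisfies

$$I(\omega)=\operatorname{Var}_\omega\big((\ln W_A)'\big)=(\ln Z)''-E_\omega(\ln W_A)''\le(\ln Z)''+N\beta^2.$$

Integration gives

$$\int_0^1I(\omega)\,d\omega\le N(2\beta+\beta^2). \tag{21}$$

By the tree theorem, the long-run allocation $z$ can be represented as a function of $A$ and an independent initial state. This function does not depend on $\omega$.

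Fix $\varepsilon>0$. Give $\omega$ a continuously differentiable prior density $\varrho\le1+\varepsilon$ that is positive on $(0,1)$, vanishes at both ends, and has $I_0=\int(\varrho')^2/\varrho<\infty$. In the rest of the proof, $E$ and $\mathbb P$ refer to the joint law. The score $S=\partial_\omega\ln(\varrho W_A/Z)$ satisfies, by (21),

$$ES^2=I_0+\int\varrho I\le I_0+(1+\varepsilon)N(2\beta+\beta^2).$$

For $M>0$, let $g(u)$ be $u$ clipped to $[-M/\sqrt N,\,M/\sqrt N]$. Integration by parts in $\omega$ and the Cauchy–Schwarz inequality give

$$\mathbb P\big(|z-\omega|<M/\sqrt N\big)^2=\big(E[g(z-\omega)S]\big)^2\le E[g(z-\omega)^2]\;ES^2. \tag{22}$$

Suppose that $\limsup N\mathcal L_N\le c$ for every $\omega$. Markov's inequality and Fatou's lemma show that the probability in (22) has lower limit at least $1-c/(\kappa M^2)$. Since $Ng^2\le M^2$, the reverse Fatou lemma gives $\limsup NE[g(z-\omega)^2]\le c/\kappa$. Letting $N\to\infty$, then $M\to\infty$ and $\varepsilon\to0$, we obtain

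$$c\ge\frac{\kappa}{2\beta+\beta^2}=\frac{(\nu-\kappa)^2}{2\nu-\kappa}.$$

The right side tends to $\nu/2$ as $\kappa\to0$. For small $\kappa$ this contradicts $c<\nu/2$. □

**Remark.** Theorem 4 concerns guarantees that hold for all slopes. It does not exclude a better constant on a class of steep instances. Nor does it conflict with (6), since a deterministic scheduler has memory of its own.

## 5 Conclusions and Further Work

We have determined the leading-order steady-state loss of the H-TRAA on regular instances. When all materials are live and the resolutions are equal, it is proportional to the expected codeword length of the tree under the optimal allocation. Huffman trees are therefore the best hierarchies, and for independent access they remain so in the presence of idle materials. For two materials, no automaton with the same number of states has a better worst-case constant than the TRAA.

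Three questions remain open here. The first is the exact cost of a gate under a deterministic scheduler. The second is how large $N$ must be, as a function of $n$, for the formula to be accurate. The third is whether the entropy bound of Theorem 2 survives when the nodes carry arbitrary automata, which might pass information to one another through the allocation.

## References

[1] O. Angel, A.E. Holroyd, J.B. Martin, and J. Propp, "Discrete Low-Discrepancy Sequences," arXiv:0910.1077, 2009.

[2] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical Inference with Limited Memory: A Survey," arXiv:2312.15225, 2023.

[3] Z. Chen, S. Mou, and S.T. Maguluri, "Stationary Behavior of Constant Stepsize SGD Type Algorithms: An Asymptotic Characterization," arXiv:2111.06328, 2021.

[4] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, second ed. Wiley, 2006.

[5] X. Fontaine, S. Mannor, and V. Perchet, "An Adaptive Stochastic Optimization Algorithm for Resource Allocation," *Proc. Int'l Conf. Algorithmic Learning Theory*, 2020.

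[6] R.D. Gill and B.Y. Levit, "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound," *Bernoulli*, vol. 1, pp. 59-79, 1995.

[7] C.R. Glassey and R.M. Karp, "On the Optimality of Huffman Trees," *SIAM J. Applied Math.*, vol. 31, no. 2, pp. 368-378, 1976.

[8] O.-C. Granmo and B.J. Oommen, "Solving Stochastic Nonlinear Resource Allocation Problems Using a Hierarchy of Twofold Resource Allocation Automata," *IEEE Trans. Computers*, vol. 59, no. 4, pp. 545-560, 2010.

[9] O.-C. Granmo, B.J. Oommen, S.A. Myrer, and M.G. Olsen, "Learning Automata-Based Solutions to the Nonlinear Fractional Knapsack Problem with Applications to Optimal Resource Allocation," *IEEE Trans. Systems, Man, and Cybernetics, Part B*, vol. 37, no. 1, pp. 166-175, 2007.

[10] B. Hajek, "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications," *Advances in Applied Probability*, vol. 14, no. 3, pp. 502-525, 1982.

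[11] D.A. Huffman, "A Method for the Construction of Minimum-Redundancy Codes," *Proc. IRE*, vol. 40, no. 9, pp. 1098-1101, 1952.

[12] S. Kakade and J. Langford, "Approximately Optimal Approximate Reinforcement Learning," *Proc. Int'l Conf. Machine Learning*, pp. 267-274, 2002.

[13] D.E. Knuth, *The Art of Computer Programming*, vol. 1, third ed. Addison-Wesley, 1997.

[14] H.J. Kushner and G.G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, second ed. Springer, 2003.

[15] K. Law, N. Walton, and S. Yang, "Exponential Concentration in Stochastic Approximation," arXiv:2208.07243, 2022.

[16] F.T. Leighton and R.L. Rivest, "Estimating a Probability Using Finite Memory," *IEEE Trans. Information Theory*, vol. 32, no. 6, pp. 733-742, 1986. See also "The Markov Chain Tree Theorem," Technical Report MIT/LCS/TM-249, 1983.

[17] P. Mertikopoulos and W.H. Sandholm, "Nested Replicator Dynamics, Nested Logit Choice, and Similarity-Based Learning," arXiv:2407.17815, 2024.

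[18] R.O. Omslandseter, L. Jiao, and B.J. Oommen, "Pioneering Approaches for Enhancing the Speed of Hierarchical LA by Ordering the Actions," *Information Sciences*, vol. 647, article 119487, 2023.

[19] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal, "A Second-Moment Theory for Floating-Point Reduction Trees," arXiv:2607.18758, 2026.

[20] S. Yaida, "Fluctuation-Dissipation Relations for Stochastic Gradient Descent," *Proc. Int'l Conf. Learning Representations*, 2019.

[21] A. Yazidi and H.L. Hammer, "Solving Stochastic Nonlinear Resource Allocation Problems Using Continuous Learning Automata," *Applied Intelligence*, vol. 48, 2018.

[22] A. Yazidi, H.L. Hammer, and T.M. Jonassen, "Two-Time Scale Learning Automata: An Efficient Decision Making Mechanism for Stochastic Nonlinear Resource Allocation," *Applied Intelligence*, vol. 49, no. 9, pp. 3392-3405, 2019.

[23] Y. Zhang and Q. Xie, "Steady-State Convergence of Stochastic Approximation," arXiv:2609.14922, 2026.
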